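# The Critical Resistance for the Second–Order Herglotz Problem on Pinched Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the second–order Herglotz problem with Lagrangian $\frac12|D\dot x/dt|^2+\frac\tau2|\dot x|^2-U(x)-\alpha(|\dot x|)z$. Here $\tau\ge0$, and the resistance $\alpha\ge0$ equals $\alpha_0+c|\dot x|$ at high speed, with $\alpha_0,c\ge0$. For all $n\ge2$ and $\delta>0$ we find the least slope $c_n(\delta)$ that makes every extremal exist for all positive time on every compact $n$–manifold with sectional curvature in $[1-\delta,1+\delta]$. For $n\ge3$ it is $\delta/2$ if $\delta\le2$ and $\sqrt{\delta-1}$ otherwise. For $n=2$ it is given by an explicit integral condition and equals $\delta/\pi+O(\delta^2)$ as $\delta\to0$. For each smaller slope we construct a metric on $S^n$ within these curvature bounds that has an extremal blowing up in finite time. We also find the critical slope of every left–invariant metric on $S^3$.

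## 1. Introduction

In Herglotz's variational principle the action $z$ solves a differential equation $\dot z=L$ whose right–hand side may depend on $z$. A term $-\alpha z$ in $L$ damps the momenta at the rate $\alpha$. First–order problems have an existence and regularity theory when $\partial L/\partial z$ is bounded [5]. For higher–order problems, conservation laws [12] and a contact formalism [6] are available.

Machado, Abrunheiro and Martins [7] derived the Euler–Lagrange and Hamiltonian equations of the second–order problem on the round sphere. Their examples are Riemannian cubics [10] and a pendulum with constant resistance. They propose extending the theory to other manifolds, in particular to Lie groups.

To use these equations as laws of motion, or to solve them by shooting, one needs to know that their solutions do not escape in finite time. The closest earlier work on this question is Pauley's [11], which concerns cubics and has no resistance. He showed that cubics extend indefinitely on complete locally symmetric spaces of nonnegative curvature, and that some fail to extend in strictly negative curvature.

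We determine exactly how far the curvature may depart from that of the round sphere for a given resistance. The Lagrangians considered combine the two examples of [7] with elastic curves [14], and their resistance is affine in the speed, with slope $c$, at high speed. For $n\ge3$ and $c\le1$ the answer is $|K-1|\le2c$. On surfaces the tolerance is asymptotic to $\pi c$ as $c\to0$. Examples on $S^n$ show that neither bound can be improved. To our knowledge, no threshold of this kind was known. The results concern all solutions of the necessary conditions, whether or not they minimize.

Section 2 collects tools. Section 3 states the main theorem and proves global existence for $n\ge3$. Section 4 does the same for surfaces, and Section 5 constructs the examples. Section 6 treats constant resistance and the rigid body.

## 2. Preliminaries

Throughout, $M$ is a smooth compact Riemannian manifold without boundary, of dimension $n\ge2$ and sectional curvature $K$. We use $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$. The letter $C$ denotes constants that may change from line to line and may depend on the solution considered.

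For every $\eta>0$ there is a smooth function $\chi_\eta:[0,\infty)\to[0,1]$, equal to $1$ near $0$ and to $0$ on $[\eta,\infty)$, such that
$$|y\chi_\eta'(y)|+|y^2\chi_\eta''(y)|\le\eta .$$
It suffices to take a slowly varying function of $\log y$. The use of such cut-offs to change curvature near a submanifold is standard; see [2].

We also need the stable manifold theorem without a hyperbolicity assumption [13, Appendix III]. *Let $o$ be a fixed point of a smooth local diffeomorphism $\Psi$. Let $E^s$ be the sum of the generalized eigenspaces of $d\Psi_o$ for eigenvalues of modulus less than one. Then there is a $C^1$ submanifold through $o$, tangent to $E^s$, whose points converge to $o$ under iteration of $\Psi$.*

## 3. The Second–Order Herglotz Problem and Its Critical Resistance

Write $v=\dot x$, $r=|v|$ and $\omega=Dv/dt$.

> **Problem $(\mathcal P)$.** Among curves $x:[0,T]\to M$ with prescribed positions and velocities at both ends, minimize $z(T)$, where $z(0)$ is given and
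> $$\dot z=L=\tfrac12|\omega|^2+\tfrac\tau2r^2-U(x)-\alpha(r)z .$$

We assume the following.

1. $\tau\ge0$ and $U\in C^\infty(M)$.
2. $\alpha\ge0$, the function $v\mapsto\alpha(|v|)$ is smooth, and $\alpha(r)=\alpha_0+cr$ for $r\ge r_0$, where $r_0>0$ and $\alpha_0,c\ge0$.

We call $c$ the *slope*. Put $L_v=(\tau-z\alpha'(r)/r)v$ and $\lambda=\exp\int_0^t\alpha$, and define $p$ by $\lambda p=\lambda L_v-\frac D{dt}(\lambda\omega)$. A variation field $h$ changes $\omega$ by $D^2h/dt^2+R(h,v)v$. Using $\lambda$ as an integrating factor, as in [7], the first variation of $z(T)$ is
$$\frac1{\lambda(T)}\int_0^T\Big\langle\lambda R(\omega,v)v-\lambda\nabla U-\frac D{dt}(\lambda p),\,h\Big\rangle dt .$$
The necessary conditions are therefore
$$\dot x=v,\quad \frac{Dv}{dt}=\omega,\quad \frac{D\omega}{dt}=-p+L_v-\alpha\omega,\quad \frac{Dp}{dt}=R(\omega,v)v-\nabla U-\alpha p,\quad \dot z=L.\tag{1}$$
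A solution of (1) is an *extremal*. It is *global* if it extends to all $t\ge0$.

We now define the critical slopes. Let $\delta>0$ and $K_\pm=1\pm\delta$. For $n\ge3$ put
$$c_n(\delta)=\begin{cases}\delta/2,&\delta\le2,\\ \sqrt{\delta-1},&\delta\ge2.\end{cases}$$
For $c>\sqrt{(\delta-1)_+}$ put
$$f_c(\xi)=\frac{\xi-c}{\xi^2+K_+}\quad(\xi\le c),\qquad f_c(\xi)=\frac{\xi-c}{\xi^2+K_-}\quad(\xi\ge c),$$
and
$$\begin{aligned}I(c)&=\int_{\mathbb R}\Big(f_c(\xi)-\frac{\xi}{1+\xi^2}\Big)d\xi\\&=\frac12\log\frac{c^2+K_+}{c^2+K_-}-c\int_{-\infty}^c\frac{d\xi}{\xi^2+K_+}-c\int_c^\infty\frac{d\xi}{\xi^2+K_-}.\end{aligned}$$
The function $I$ is continuous and tends to $-\infty$ as $c\to\infty$. It is strictly decreasing, because $f_c(\xi)$ is strictly decreasing in $c$. Define
$$c_2(\delta)=\inf\big\{c>\sqrt{(\delta-1)_+}\;:\;I(c)\le0\big\}.$$
For $\delta\le1$ we have $I(0^+)>0$, so $c_2(\delta)$ is the unique zero of $I$. Thus $c_2(\delta)>0$ for every $\delta>0$. Since $I=\delta-\pi c+O(c^2+\delta^2)$, we get $c_2(\delta)=\delta/\pi+O(\delta^2)$.

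**Theorem 3.1.** *Let $n\ge2$, $\delta>0$ and $c\ge0$.*

*(i) If $c\ge c_n(\delta)$ and $|K-1|\le\delta$ on $M$, then every extremal of every problem $(\mathcal P)$ of slope $c$ on $M$ is global.*

*(ii) If $c<c_n(\delta)$, there is a smooth metric on $S^n$ with $|K-1|\le\delta$ for which every problem $(\mathcal P)$ of slope $c$ has an extremal whose speed tends to infinity in finite time.*

The proof occupies Sections 3–5. Let $s(t)=\int_0^tr$ be the arc length, and put
$$H=\tfrac12|\omega|^2+\langle p,v\rangle-\tfrac\tau2r^2+U+\alpha z .$$

**Lemma 3.2.** *Along an extremal on a bounded interval $[0,T)$, we have $|H|\le C$ and $z\ge-C$. If also $|\langle p,v\rangle|\le Cr(1+s)$, the extremal extends past $T$.*

*Proof.* System (1) gives $\dot H=-\alpha H$, and $\dot z\ge-\max U$ wherever $z\le0$. This proves the first assertion.

Under the additional hypothesis, the definition of $H$ gives $|\omega|\le C(1+r+s)$. Since $\dot r\le|\omega|$ and $\dot s=r$, Gronwall's inequality bounds $r$, $s$ and $\omega$. Then $p$ and $z$ solve linear equations with bounded coefficients, so the extremal stays in a compact set. ∎

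The next estimate is modelled on the usual energy estimate for Jacobi fields.

**Proposition 3.3.** *Suppose that $|K-k_0|\le d$, where $k_0>0$ and $d\ge0$. Along any extremal, $E=|p|^2+k_0|v\wedge\omega|^2$ satisfies*
$$\frac d{dt}\log\sqrt{1+E}\le\Big(\frac d{2\sqrt{k_0}}-c\Big)_+r+C.\tag{2}$$
*In particular, all extremals are global if $c\ge d/(2\sqrt{k_0})$.*

*Proof.* Since $L_v$ is parallel to $v$, we have $\frac D{dt}(v\wedge\omega)=-v\wedge p-\alpha\,v\wedge\omega$. Hence
$$\tfrac12\dot E=\langle A\omega,p\rangle-\langle\nabla U,p\rangle-\alpha E,\qquad AY=R(Y,v)v-k_0\big(r^2Y-\langle Y,v\rangle v\big).$$
The operator $A$ is symmetric, annihilates $v$, and has norm at most $dr^2$. Therefore
$$|\langle A\omega,p\rangle|\le d\,r\,|v\wedge\omega|\,|p|\le\frac{d}{2\sqrt{k_0}}\,rE .$$
Together with $\alpha\ge cr-C$, this gives (2). If $c\ge d/(2\sqrt{k_0})$, then $p$ is bounded on bounded intervals and Lemma 3.2 applies. ∎

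**Corollary 3.4.** *In every dimension, all extremals are global if $|K-1|\le\delta$ and $c\ge c_3(\delta)$. Thus Theorem 3.1(i) holds for $n\ge3$.*

*Proof.* Take $(k_0,d)=(1,\delta)$ if $\delta\le2$, and $(k_0,d)=(\delta-1,2\delta-2)$ if $\delta\ge2$. ∎

The remaining arguments take place at high speed, where we rescale in the manner of McGehee [8]. For $r\ge r_0$ put
$$\rho=1/r,\quad u=\rho v,\quad w=\rho^2\omega,\quad q=\rho^3p,\quad\zeta=\rho^3z,\quad a=\langle w,u\rangle,\quad\sigma=c+\alpha_0\rho+3a .$$
From now on, a prime and $D$ denote ordinary and covariant differentiation in $s$. Then $dt=\rho\,ds$, and (1) becomes
$$\begin{aligned}
x'&=u,\qquad Du=w-au,\qquad \rho'=-a\rho,\\
Dw&=-q+(\tau\rho^2-c\zeta)u-(\sigma-a)w,\\
Dq&=R(w,u)u-\rho^4\nabla U-\sigma q,\\
\zeta'&=\tfrac12|w|^2+\tfrac\tau2\rho^2-\rho^4U-\sigma\zeta .
\end{aligned}\tag{3}$$
This system, with $|u|=1$, is smooth for all real $\rho$.

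## 4. Global Extremals on Surfaces

On a surface, the normal part of (3) is a damped Hill equation with a nonlinear correction to the curvature. We control the linear part by an extremal Lyapunov function, an idea from the theory of switched systems [3, 4]. The main work is to show that the correction cannot produce additional growth.

**Lemma 4.1.** *Suppose that $\sqrt{(\delta-1)_+}<c\le\delta/2<1$ and $I(c)\le0$. There is a positive $C^1$ function $\Phi(\kappa,\nu)$ on $\mathbb R^2\setminus\{0\}$, positively homogeneous of degree one, such that*
$$\nu\Phi_\kappa-K\kappa\Phi_\nu\le c\,\Phi\quad\text{for all }K\in[K_-,K_+],\qquad-\kappa\Phi_\nu\le\tfrac12\Phi .$$

*Proof.* Fix a continuous $\beta\ge0$ of integral one, supported in $[1,2]$. Put $f=f_c-I(c)\beta$ and $\tilde f=f-\xi/(1+\xi^2)$. Then $\int\tilde f=0$, and
$$(\xi^2+K)f(\xi)\ge\xi-c\qquad\text{for }K\in[K_-,K_+].$$
Moreover $f\ge-\frac12$, because $\xi^2+K_+\ge\xi^2+1+2c\ge2(c-\xi)$.

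With $\xi=\nu/\kappa$, define
$$\Phi=\sqrt{\kappa^2+\nu^2}\,\exp\int_{-\infty}^{\xi}\tilde f .$$
As $\xi\to\pm\infty$, the integral tends to $0$ and its angular derivative $(1+\xi^2)\tilde f$ tends to $-c$. So $\Phi$ is $C^1$ across $\kappa=0$. Finally, $\kappa\Phi_\nu=f\Phi$ and $\nu\Phi_\kappa=(\xi-\xi^2f)\Phi$, which give both inequalities. ∎

**Theorem 4.2.** *Theorem 3.1(i) holds for $n=2$.*

*Proof.* By Corollary 3.4 we may assume $c_2(\delta)\le c<c_3(\delta)$. This forces
$$0<c<\delta/2<1,\qquad\delta\le1+c^2<1+2c .$$
Suppose that an extremal has a maximal interval $[0,T)$ with $T<\infty$. If $s$ were bounded, (2) would bound $p$, contrary to Lemma 3.2. Hence $s\to\infty$ and $r$ is unbounded.

*Step 1: asymptotic equations.* Where $r>r_0$, system (1) gives
$$\frac d{dt}\langle v,\omega\rangle=\tfrac32|\omega|^2+\tfrac\tau2r^2+U-H+\alpha_0z-\alpha\langle v,\omega\rangle.\tag{4}$$
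The right side is at least $-C$ when $\langle v,\omega\rangle\le0$. Each component of $\{r>r_0\}$ begins at $t=0$ or at a point where $\langle v,\omega\rangle\ge0$. Thus $r\dot r=\langle v,\omega\rangle\ge-C$ throughout this set. It follows that $r\to\infty$. After discarding an initial interval,
$$\sup_{[0,t]}r\le Cr(t),\qquad a\ge-C\rho^2,\qquad\int^\infty\rho\,ds<\infty .$$

Let $V=\langle v,\omega\rangle-3z-\alpha_0r^2/6$ and $\tilde\alpha=\alpha+\alpha_0/3$. By (4),
$$\dot V=-\tilde\alpha\,(V+\alpha_0r^2/6)-\tau r^2+4U-H .$$
Variation of constants gives $|V|\le Cr^2$, and hence $\zeta=a/3+O(\rho)$.

Choose a unit normal $N$ along the curve and write $w=au+\kappa N$ and $q=-bu-\nu N$. Let $\mathcal E$ stand for any term of size $O(\rho(1+|a|))$. Equation (4) and the bound on $H$ give
$$a'=\tfrac32(\kappa^2-a^2)-ca+\mathcal E,\tag{5}$$
$$b=\tfrac12(\kappa^2+a^2)+\tfrac13ca+\mathcal E=\tfrac13a'+a^2+\tfrac23ca+\mathcal E.\tag{6}$$
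The normal components of (3) are
$$\kappa'=\nu-\sigma\kappa,\qquad\nu'=-(K+b)\kappa-\sigma\nu+O(\rho^4).\tag{7}$$

*Step 2: $\limsup a\le4$.* Take $k_0=1$ in Proposition 3.3, and put
$$X=\rho^3\sqrt{1+E}=(\rho^6+|q|^2+\kappa^2)^{1/2}.$$
Since $\delta/2-c<\frac12$, inequality (2) provides $\eta>0$ such that $Y=e^{\eta s}X$ satisfies $(\log Y)'\le\frac12-3a$ for large $s$.

We claim that $X(s_1)\le8$ whenever $s_1$ is large and maximizes $Y$ on $J=[s_1-1,s_1]$. Below, $o(1)$ refers to $s_1\to\infty$.

Maximality gives $\int_s^{s_1}a\le(s_1-s)/6$ for $s\in J$. Hence
$$a(s_1)\le\tfrac16,\qquad\int_J|a|\le\tfrac16+o(1).$$
Where $a\ge\frac16$, equation (5) and $c<1$ give $(\log a)'\ge-\frac32a-1$. Integrating up to the next point where $a=\frac16$, we get $|a|\le\frac16e^{5/4}+o(1)<0.6$ on $J$. By (5), $|w|^2=\frac23a'+2a^2+\frac23ca+\mathcal E$, so
$$\int_J|w|^2\le\tfrac19+\tfrac15+\tfrac19+o(1)<\tfrac49.\tag{8}$$

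Suppose $|q(s_1)|\ge3$, and let $e$ be the parallel unit field pointing along $q$ at $s_1$. We have $\sigma\ge0$ on $J$ and $|R(w,u)u|\le3|w|$. By (3), $\langle q,e\rangle'\le3|w|+o(1)$ wherever $\langle q,e\rangle\ge0$. Integrating backwards and using (8),
$$\langle q,e\rangle\ge|q(s_1)|-2-o(1)\quad\text{on }J.$$
The function $\psi(s)=6(s_1-s)(s-s_1+1)$ vanishes at the ends of $J$. It has integral one, $\|\psi\|_{L^2(J)}<1.1$ and $\|\psi'\|_{L^2(J)}<3.5$. On $J$ we also have $|\sigma-a|\le2.2$ and $|\tau\rho^2-c\zeta|\le0.2$. Testing the equation for $Dw$ against $\psi e$ therefore gives
$$\int_J\psi\langle q,e\rangle\le(3.5+2.2\cdot1.1)\cdot\tfrac23+0.2<4.2 .$$
So in all cases $|q(s_1)|\le6.2+o(1)$. By (6), $\kappa(s_1)^2\le2|q(s_1)|+o(1)$. The claim follows.

Fix a large $s_0$ and maximize $Y$ on $[s_0,s]$. Either the maximum point lies in $[s_0,s_0+1]$, or the claim applies to it. Hence $X(s)\le\max(8,Ce^{-\eta s})$. Thus $b\le8$ eventually, and (6) gives $\limsup a\le4$. In particular, $a$ is bounded and $\mathcal E=O(\rho)$.

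*Step 3: decay of $\kappa$.* Suppose first that $c^2>\delta-1$. Then $I(c)\le0$, and we take $\Phi$ from Lemma 4.1. It is Lipschitz and comparable to the Euclidean norm. By (6) and Step 2, for large $s$,
$$b\ge-C\rho,\qquad\tfrac12b\le\tfrac16a'+\tfrac52a+C\rho .$$
Along (7) we therefore have, almost everywhere,
$$\Phi'\le\big(c-\sigma+\tfrac12b+C\rho\big)\Phi+C\rho^4\le\big(\tfrac16a'-\tfrac12a+C\rho\big)\Phi+C\rho^4 .$$
Recall that $a=-\rho'/\rho$ is bounded and $\rho$ is integrable. Gronwall's inequality gives $|\kappa|\le C\rho^{1/2}$.

If $c^2=\delta-1$, apply Lemma 4.1 with $\hat c\in(c,\delta/2]$ in place of $c$. For $\xi\ge\hat c$ we have $0\le f_{\hat c}\le1/(2c)$, so $(1+\xi^2)\tilde f$ is bounded uniformly in $\hat c$. The Lipschitz and comparison constants of $\Phi$ are then uniform as well. The same argument gives $|\kappa|\le Ce^{(\hat c-c)s}\rho^{1/2}$, and we let $\hat c\downarrow c$ at fixed $s$.

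In both cases (5) gives $a'+ca\le C\rho$. Since $c>0$, it follows that $\int^sa=\log r+\text{const}$ is bounded above. This contradicts $r\to\infty$. ∎

## 5. Extremals That Blow Up below the Critical Resistance

The examples come from periodic solutions of (3) at infinite speed. Write $D^\perp$ for the normal connection along a curve.

**Lemma 5.1.** *Let $x(s)$ be a smooth closed curve with unit tangent $u$ and curvature vector $k=Du$. Let $a$ be a smooth function with the same period and positive mean. Put $\sigma=c+3a$ and $b=\frac12(|k|^2+a^2)+\frac13ca$, and suppose that*
$$a'=\tfrac32(|k|^2-a^2)-ca,\qquad(D^\perp+\sigma)^2k+R(k,u)u+bk=0.\tag{9}$$
*Then every problem $(\mathcal P)$ of slope $c$ has an extremal whose speed tends to infinity in finite time.*

*Proof.* Set
$$\rho=0,\qquad w=k+au,\qquad\zeta=a/3,\qquad q=-(D^\perp+\sigma)k-bu .$$
The equations for $Dw$ and $\zeta'$ in (3) both reduce to the first equation of (9). Moreover,
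$$(D+\sigma)q=-(D^\perp+\sigma)^2k-bk+\big[\tfrac12(|k|^2)'+\sigma|k|^2-b'-\sigma b\big]u .$$
The bracket vanishes, because $b'=\frac12(|k|^2)'+\frac13\sigma a'$ and $b=|k|^2-\frac13a'$. So we have a periodic solution of (3).

Let $\Psi$ be the flow of (3) over one period, and let $o$ be a point of this orbit. From $\rho'=-a\rho$ we get
$$d\rho\circ d\Psi_o=e^{-\oint a}\,d\rho,\qquad e^{-\oint a}<1 .$$
Thus $d\rho$ vanishes on the generalized eigenspaces of all other eigenvalues, and so it does not vanish on $E^s$. The stable manifold of $o$ therefore contains a point with $\rho>0$.

The orbit of this point approaches the periodic orbit, so $\rho$ stays positive and decays exponentially in $s$. Once $\rho\le1/r_0$, the orbit represents an extremal. Its speed $1/\rho$ tends to infinity within the finite time $\int^\infty\rho\,ds$. ∎

**Corollary 5.2.** *The conclusion of Lemma 5.1 holds if a closed unit–speed curve carries orthonormal fields $u=x',N,B$ such that, for constants $\kappa>0$ and $\theta$,*
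$$Du=\kappa N,\qquad DN=-\kappa u+\theta B,\qquad DB=-\theta N,\tag{10}$$
$$R(N,u)u=(\theta^2-\sigma^2-\kappa^2)N-2\sigma\theta B,\qquad\sigma=\sqrt{c^2+9\kappa^2}.\tag{11}$$
*If $\theta=0$, the field $B$ may be omitted.*

*Proof.* Take $a=(\sigma-c)/3>0$. Then $b=\kappa^2$ and (9) holds. ∎

**Lemma 5.3.** *Let $S$ be a smooth field of symmetric endomorphisms along an embedded closed curve in the unit sphere $S^n$, with $Su=0$. Suppose that the trace of $S$ on every two–plane has absolute value less than $\delta$. Then some metric with $|K-1|\le\delta$ agrees with the round one to first order along the curve and satisfies $R(Y,u)u=Y-SY$ there, for all $Y\perp u$.*

*Proof.* For small normal vectors $y$ put $\varphi(\exp y)=\frac12\chi_\eta(|y|)\langle Sy,y\rangle$, and extend $\varphi$ by zero. Then $\varphi$ and $d\varphi$ vanish on the curve and are $O(\eta)$ everywhere. Also $\operatorname{Hess}\varphi=\chi_\eta S+O(\eta)$, where $S$ is extended by parallel transport along normal geodesics.

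Multiply the round metric by $e^{2\varphi}$. The new curvature of a plane $\Pi$ satisfies
$$e^{2\varphi}K(\Pi)=1-\operatorname{tr}_\Pi\operatorname{Hess}\varphi+O(|d\varphi|^2).$$
This gives $|K-1|\le\delta$ for small $\eta$. On the curve it gives $\langle R(Y,u)u,Y\rangle=|Y|^2-\langle SY,Y\rangle$, and polarization finishes the proof. ∎

**Theorem 5.4.** *Theorem 3.1(ii) holds for $n\ge3$.*

*Proof.* For rational numbers $0<l_2<1<l_1$, consider the helix
$$x(s)=(A_1e^{il_1s},A_2e^{il_2s})\in S^3\subset S^n,\qquad A_1^2+A_2^2=A_1^2l_1^2+A_2^2l_2^2=1 .$$
It is an orbit of a circle action, so it is closed and embedded. It satisfies (10) with $\kappa^2=(l_1^2-1)(1-l_2^2)$ and $\theta=l_1l_2$.

Let $S$ be symmetric and trace–free on $\operatorname{span}(N,B)$ and zero on its orthogonal complement, with
$$SN=(1+\sigma^2+\kappa^2-\theta^2)N+2\sigma\theta B .$$
Its eigenvalues are $|SN|$, $-|SN|$ and zeros. Its trace on any two–plane is therefore at most $|SN|$ in absolute value.

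Let $l_1\to1$ and $l_2^2\to(1-c^2)_+$, so that $\kappa\to0$ and $\sigma\to c$. If $c\le1$, then
$$|SN|^2\to4c^4+4c^2(1-c^2)=4c^2 .$$
If $c\ge1$, then $|SN|\to1+c^2$. In both cases $c<c_n(\delta)$ gives $|SN|<\delta$ for suitable $l_1,l_2$. The metric of Lemma 5.3 satisfies (10) and (11), so Corollary 5.2 applies. ∎

**Theorem 5.5.** *Theorem 3.1(ii) holds for $n=2$.*

*Proof.* Suppose first that $c^2<\delta-1$. Take a circle in $S^2$ of small geodesic curvature $\kappa>0$, and put $SN=(1+c^2+10\kappa^2)N$. Lemma 5.3 and Corollary 5.2 apply with $\theta=0$.

Otherwise choose $\hat c\in(c,c_2(\delta))$. Then $I(\hat c)$ is defined and positive.

*Step 1: a Hill equation with exponent just above $c$.* Let $W$ be a smooth function, equal to $1$ outside a compact set, with $\xi^2+W(\xi)>0$. Solve
$$y''=-W(y'/y)\,y,\qquad y(0)=0,\quad y'(0)=1 .$$
The ratio $\xi=y'/y$ obeys $\xi'=-\xi^2-W(\xi)$ and runs from $+\infty$ to $-\infty$. By homogeneity, $y(s+\ell)=-e^{\mu\ell}y(s)$, where
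$$\ell=\int_{\mathbb R}\frac{d\xi}{\xi^2+W},\qquad\mu\ell=\int_{\mathbb R}\Big(\frac{\xi}{\xi^2+W}-\frac\xi{1+\xi^2}\Big)d\xi .$$
Along this solution, $W$ is a smooth $\ell$–periodic function of $s$.

Take $W=1+\psi$, where $\psi$ is smooth and compactly supported, $|\psi|<\delta$, and $(\hat c-\xi)\psi\ge0$. As $\psi\to\delta\operatorname{sign}(\hat c-\xi)$ pointwise, dominated convergence gives $(\mu-\hat c)\ell\to I(\hat c)>0$. Fix such a $\psi$ with $\mu>c$.

For $W=1+\vartheta\psi$ with $0\le\vartheta\le1$, the quantities $\ell$, $\mu$ and $y$ depend continuously on $\vartheta$, and $\mu=0$ at $\vartheta=0$. Let $\vartheta_0$ be the last parameter at which $\mu=c$. Then $\varepsilon=\mu^2-c^2$ is positive for $\vartheta>\vartheta_0$ and tends to $0$ as $\vartheta\downarrow\vartheta_0$.

*Step 2: solving (9).* Write $y=e^{\mu s}\phi$, so that $\phi(s+\ell)=-\phi(s)$. We seek
$$\sigma=\mu+h,\qquad\kappa=\beta\,\phi\,\exp\Big(-\int_0^sh\Big),$$
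with $\beta>0$ constant and $h$ an $\ell$–periodic function of mean zero. Then $(\frac d{ds}+\sigma)^2\kappa=-W\kappa$. With $a=(\sigma-c)/3$, the first equation of (9) becomes
$$h'+\mu h=\tfrac92\kappa^2-\tfrac12(\varepsilon+h^2).\tag{12}$$

Given a continuous periodic $h$ of mean zero, choose $\beta$ so that the right side $F$ of (12) has mean zero. Then $\int_0^\ell|F|\le\ell(\varepsilon+\|h\|_\infty^2)$. The periodic solution of $\tilde h'+\mu\tilde h=F$ has mean zero, so it vanishes somewhere. Integrating forwards from that point gives
$$\|\tilde h\|_\infty\le\ell(\varepsilon+\|h\|_\infty^2).$$
If $4\ell^2\varepsilon\le1$, the continuous compact map $h\mapsto\tilde h$ preserves the ball $\|h\|_\infty\le2\ell\varepsilon$. Schauder's theorem gives a solution of (12), which is smooth.

The mean of $a$ is $(\mu-c)/3>0$. As $\vartheta\downarrow\vartheta_0$ we have $\beta^2=O(\varepsilon)$, so $\kappa$, $a$ and $b$ tend to zero uniformly. The second equation of (9) holds on any curve of geodesic curvature $\kappa$ along which the Gaussian curvature is $\widehat K(s)=W-b$.

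*Step 3: the metric.* Put $k_0=(\pi/\ell)^2$. The formula for $\ell$ shows that $\min W\le k_0\le\max W$. On the round sphere of curvature $k_0$, use the equatorial arc length $s\in\mathbb R/2\ell\mathbb Z$ and the signed distance $\varrho$ from the equator. Replace its metric by $d\varrho^2+G^2ds^2$, where
$$G=\cos(\pi\varrho/\ell)-\kappa(s)\,\varrho\,\chi(\varrho/\ell)-\tfrac12\big(\widehat K(s)-k_0\big)\varrho^2\chi_\eta(|\varrho|).$$
Here $\chi$ is a fixed cut-off, equal to $1$ near $0$ and supported in $[-\frac14,\frac14]$. For small $\eta$ and $\kappa$ this is a smooth metric on $S^2$.

The equator has geodesic curvature $-G_\varrho=\kappa$, and the Gaussian curvature along it is $\widehat K$. On the whole sphere,
$$K=-G_{\varrho\varrho}/G=(1-\chi_\eta)k_0+\chi_\eta\widehat K+O(\eta+\|\kappa\|_\infty).$$
Since $|W-1|\le\max|\psi|<\delta$, we obtain $|K-1|\le\delta$ for $\vartheta$ close to $\vartheta_0$ and $\eta$ small. Lemma 5.1 applies. ∎

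This completes the proof of Theorem 3.1.

## 6. Illustrative Examples

### 6.1. Constant Resistance

The resistive medium of [7] has constant $\alpha$, and hence slope zero. On the round sphere, Proposition 3.3 with $d=0$ shows that all extremals of $(\mathcal P)$ are global, for any smooth potential, including that of the pendulum. However, $c_n(\delta)>0$ for every $\delta>0$. No constant resistance, however large, therefore gives this conclusion for all metrics with $|K-1|\le\delta$.

### 6.2. The Rigid Body

By Milnor [9], every left–invariant metric on $S^3=SU(2)$ has an orthonormal left–invariant frame with $[e_2,e_3]=\lambda_1e_1$ and cyclically, where $\lambda_1\ge\lambda_2\ge\lambda_3>0$. For left–invariant fields,
$$\nabla_XY=\Gamma X\times Y,\qquad\Gamma=\operatorname{diag}(\gamma_1,\gamma_2,\gamma_3),\qquad\gamma_i=\tfrac12(\lambda_1+\lambda_2+\lambda_3)-\lambda_i .$$
Here the critical slope of each individual metric can be found.

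**Theorem 6.1.** *For a left–invariant metric on $S^3$, all extremals of a problem $(\mathcal P)$ of slope $c$ are global if and only if*
$$c\ge\sqrt{(\lambda_1-\lambda_2)(\lambda_2-\lambda_3)} .$$

*Proof.* Put $d_1=\gamma_3-\gamma_2\ge0$ and $d_3=\gamma_2-\gamma_1\ge0$. The condition reads $c^2\ge d_1d_3$.

*Sufficiency.* Consider an extremal on a bounded interval $[0,T)$. For a Killing field $Z$, the Noether momentum $J_Z=\langle p,Z\rangle+\langle\omega,\nabla_vZ\rangle$ (compare [12]) satisfies
$$\dot J_Z=-\alpha J_Z-\langle\nabla U,Z\rangle .$$
This follows from (1), the skew–symmetry of $\nabla Z$, and $\nabla^2_{v,v}Z=-R(Z,v)v$. So $J_Z$ is bounded.

If $Z$ is right–invariant, then $\nabla_vZ=\Gamma Z\times v$. Hence $J_Z=\langle p+\Gamma m,Z\rangle$, where $m=v\times\omega$. Such fields frame $S^3$, so $p=-\Gamma m+O(1)$. The equation $Dm/dt=-v\times p-\alpha m$ now reads
$$\begin{aligned}
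\dot m_1&=d_1(v_2m_3+v_3m_2)-\alpha m_1+O(r),\\
\dot m_2&=-(d_1+d_3)(v_3m_1+v_1m_3)-\alpha m_2+O(r),\\
\dot m_3&=d_3(v_1m_2+v_2m_1)-\alpha m_3+O(r).
\end{aligned}$$
If $d_1d_3>0$, put $Q=m_1^2/d_1+m_2^2/(d_1+d_3)+m_3^2/d_3$. Then
$$\tfrac12\dot Q=2v_2m_1m_3-\alpha Q+O(r\sqrt Q)\le\big(\sqrt{d_1d_3}\,r-\alpha\big)Q+Cr\sqrt Q\le CQ+Cr\sqrt Q .$$
Thus $|m|\le C(1+s)$, and Lemma 3.2 applies.

If $d_1=0$, the first equation gives $|m_1|\le C(1+s)$. Since $m\perp v$, we have $\langle\Gamma m,v\rangle=-d_3m_1v_1$, and Lemma 3.2 applies again. The case $d_3=0$ is symmetric.

*Necessity.* Let $c^2<d_1d_3$ and $P(\theta)=\det(\Gamma-\theta)$. The derivative $P_\theta$ is a concave quadratic. It equals $d_1d_3$ at $\gamma_2$ and is negative at $\gamma_1$ and $\gamma_3$. Hence $\{P_\theta>c^2\}=(\theta_-,\theta_+)$, where
$$\gamma_1<\theta_-<\gamma_2<\theta_+<\gamma_3,\qquad P(\theta_-)<0<P(\theta_+).$$
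Put $\kappa=\sqrt{(P_\theta-c^2)/10}$ and $\beta=\operatorname{tr}(\Gamma-\theta)$. By the intermediate value theorem, $P+\beta\kappa^2=0$ for some $\theta\in(\theta_-,\theta_+)$.

For this $\theta$ and $\sigma=\sqrt{c^2+9\kappa^2}$, the symmetric matrix
$$\begin{pmatrix}0&0&\kappa\\0&\beta&\sigma\\\kappa&\sigma&0\end{pmatrix}$$
has trace $\beta$, second invariant $-\kappa^2-\sigma^2=-P_\theta$, and determinant $-\beta\kappa^2=P$. These are the invariants of $\Gamma-\theta$. The matrix therefore represents $\Gamma-\theta$ in some positively oriented orthonormal left–invariant frame $(u,N,B)$.

The integral curves of $u$ are closed. They satisfy (10), because $\Gamma u=\theta u+\kappa B$. Finally, $[N,u]=\kappa u+\sigma N-(2\theta+\beta)B$, so
$$R(N,u)u=\big(\Gamma N\times\Gamma u-\Gamma[N,u]\big)\times u=(\theta^2-\sigma^2-\kappa^2)N-2\sigma\theta B .$$
This is (11), and Corollary 5.2 applies. ∎

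**Remark.** Linearizing Euler's equation $\dot v=v\times\Gamma v$ at $e_2$ gives the eigenvalues $0$ and $\pm\sqrt{d_1d_3}$. The critical slope is thus the rate of instability, per unit length, of the free rotation about the middle axis.

## 7. Conclusions

For the Lagrangians of Problem $(\mathcal P)$, the equations of [7] have global solutions on the round sphere. This property extends to all compact $n$–manifolds with $|K-1|\le\delta$ exactly when the slope of the resistance is at least $c_n(\delta)$, and metrics on $S^n$ already show that no smaller slope suffices.

The threshold depends on the dimension. For $n\ge3$ the curvature vector of an extremal can rotate and gain from the curvature of the manifold at a steady rate. On a nearly round surface it oscillates instead, and the constant $1/2$ becomes $1/\pi$.

Theorem 6.1 relates the critical slope of a single metric to the instability of its geodesics. We do not know whether such a relation holds for general metrics.
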